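# Reweighted Means and Medians: From Hilbertian to Hausdorff-Type Metrics for Fuzzy Set-Valued Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Location M-estimators for fuzzy set-valued data are computed by iterating a weighted mean, a procedure whose justification relies on an inner product. It has also been proposed for the $L^2$ Hausdorff metric $\mathbf d_2$, which does not come from one. This paper determines what the iteration does without an inner product, for losses whose weight function is finite, continuous and nonincreasing. If the loss is convex, the iteration converges for every norm, sample and starting value. If it is not convex and the dimension is at least two, the iteration cycles under $\mathbf d_2$ for some sample and starting value. For convex losses the limit need not minimize the loss, but it is a weighted mean of the data, with maximal breakdown point when the loss has a bounded derivative. Under regularity and integrability conditions, which hold for every distribution if the loss is $\sqrt{1+r^2}-1$, it is strongly consistent and has a root-$n$ limit law in $\mathbf d_2$. The same approach yields a median that exists for every distribution on a separable Banach space, lies in the closed convex hull of its support, and is unique for every sample of odd size.

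**Keywords** Robust location · Iteratively reweighted mean · Hausdorff metric · Finite sample breakdown point · Random fuzzy sets

**Mathematics Subject Classification (2020)** 62G35 · 62R20 · 47H06 · 03E72

## 1 Introduction

Robust location estimation for fuzzy data has been developed by embedding the data in a Hilbert space (Sinova et al., 2016, 2018). There, under mild conditions, an M-estimator is a weighted mean of the observations, and recomputing the weights decreases the objective function (Kim and Scott, 2012). Sinova et al. (2021) formulate this representation and algorithm for $p$-dimensional fuzzy sets and a generic Hilbertian metric. They give two examples, the metric $D_\theta$ of Trutschnig et al. (2009) and the metric $\mathbf d_2$ of Klement et al. (1986).

The second example is not Hilbertian, and the representation fails for it (Proposition 1). Nevertheless, the algorithm only uses distances and weighted means, so it can still be run with $\mathbf d_2$. This is worth doing, since $\mathbf d_2$ detects local deformations that $D_\theta$ hardly sees. It is then natural to ask whether the algorithm converges, and whether its output is a good estimator.

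Earlier work on location in general normed spaces concerns minimizers. Kemperman (1987) established existence of the geometric median in duals of separable spaces, and uniqueness in strictly convex spaces for laws not carried by a line. Minsker (2015) bounded its deviations, and Romon (2022) studied its asymptotics under geometric assumptions on the norm. In dimension at least three, however, requiring geometric medians to lie in the convex hull of the data forces an inner product (Benítez et al., 2002). The classical analyses of the iteration of Weiszfeld (1937), such as Vardi and Zhang (2000) and Beck and Sabach (2015), are Euclidean, as is the centered clipping of Karimireddy et al. (2021).

Here the weighted-mean equation itself is taken as the definition of the estimator. For convex losses, it turns out that no smoothness, strict convexity or reflexivity of the space is needed. The proofs rest on an elementary identity (Lemma 2), which is close to the angular distance inequalities of Maligranda (2006), and on standard ideas about accretive operators (Deimling, 1985). We have not found the resulting estimators studied for non-Euclidean norms.

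Section 2 fixes the setting. Section 3 introduces the estimators, characterizes the losses for which the algorithm converges, and gives asymptotic and robustness properties. The median is treated in Section 4, an example is presented in Section 5, and Section 6 contains some final comments. Proofs are collected in the supplementary material at the end.

## 2 The fuzzy setting

### 2.1 The space $\mathcal F_c^2(\mathbb R^p)$

Let $\mathcal F=\mathcal F_c^2(\mathbb R^p)$ consist of the fuzzy sets $\tilde U$ whose levels $\tilde U_\alpha$, $\alpha\in(0,1]$, are nonempty, compact and convex, and whose support function $s_{\tilde U}(\alpha,\mathbf u)=\max_{\mathbf x\in\tilde U_\alpha}\langle\mathbf u,\mathbf x\rangle$ is square integrable on $(0,1]\times\mathbb S^{p-1}$. We identify $\tilde U$ with $s_{\tilde U}$, so that fuzzy sums and products by nonnegative scalars are the linear ones. Compact convex sets are regarded as fuzzy sets with constant levels.

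Throughout, $D(\tilde U,\tilde V)=\|s_{\tilde U}-s_{\tilde V}\|$ for an **arbitrary norm** on the span of $\mathcal F$ that makes $(\mathcal F,D)$ complete and separable. Thus $\mathcal F$ is a closed convex cone in a separable Banach space $\mathbb B$, the completion of that span. The metric $D_\theta$ is the case of a Hilbert norm equivalent to the $L^2$ norm. The metric

$$\mathbf d_2(\tilde U,\tilde V)=\Big(\int_0^1 d_H(\tilde U_\alpha,\tilde V_\alpha)^2\,d\alpha\Big)^{1/2},$$

with $d_H$ the Hausdorff distance, corresponds to the norm of $L^2((0,1];C(\mathbb S^{p-1}))$. It is finite on $\mathcal F$ because the maximum modulus of a support function is at most a constant times its $L^2$ norm. It is complete because an almost everywhere limit of nested families has a nested left-continuous version.

For intervals, $\mathbf d_2$ is the maximum distance between corresponding endpoints, so the parallelogram law already fails when $p=1$. In higher dimensions much more is true.

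**Lemma 1** *Let $p\ge2$, $d\in\mathbb N$ and $M>0$. There is an affine isometry from $([-M,M]^d,\|\cdot\|_\infty)$ into the compact convex subsets of $\mathbb R^p$ with the metric $\mathbf d_2$.*

**Proposition 1** *Let $p\ge2$. There are compact convex sets $x_1,x_2,x_3$ such that, for every convex and strictly increasing $\rho$ on $[0,\infty)$, no weighted mean of them minimizes $\sum_i\rho(\mathbf d_2(x_i,\cdot))$ over $\mathcal F$.*

Hence Theorem 2 of Sinova et al. (2021) does not extend to $\mathbf d_2$. This does not affect their use of $D_\theta$.

### 2.2 Random fuzzy sets and loss functions

A random fuzzy set $X$ is a Borel random element of $(\mathcal F,D)$, and expectations are Bochner integrals in $\mathbb B$. For a loss $\rho$ on $[0,\infty)$ write $\psi=\rho'$ and $\phi(r)=\psi(r)/r$. Except in Section 4, the following condition is assumed.

**(L)** $\rho$ is nondecreasing and continuously differentiable, $\rho(0)=0$, and $\phi$ extends to a continuous nonincreasing function on $[0,\infty)$ with $0<\phi(0)<\infty$.

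Convex examples are Huber's loss, with $\psi(r)=\min(r,a)$, and $\sqrt{1+r^2}-1$. Hampel's loss is a nonconvex example. Its derivative equals $r$, $a$, $a(c-r)/(c-b)$ and $0$ on the successive intervals determined by $0<a<b<c$. Notice that $\phi>0$ everywhere when $\rho$ is convex.

For $x\in\mathbb B$ put $\Psi(x)=\phi(\|x\|)x$ and $\operatorname{sg}x=x/\|x\|$, with $\operatorname{sg}0=0$. A functional $\ell\in\mathbb B^*$ *norms* $x$ if $\|\ell\|\le1$ and $\ell(x)=\|x\|$.

## 3 Location W-estimators for fuzzy set-valued data

The name below is the classical one for fixed points of reweighting on the real line (Hampel et al., 1986).

**Definition 1** Let $E\psi(\|X\|)<\infty$. A **W-location value** of $X$ is any $g\in\mathcal F$ with $E\Psi(X-g)=0$. A **W-estimate** of a sample is a W-location value of its empirical distribution.

When the denominator below is positive, W-estimates are the fixed points of

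$$W(g)=\sum_{i=1}^n w_i(g)\,x_i,\qquad w_i(g)=\frac{\phi(D(x_i,g))}{\sum_j\phi(D(x_j,g))}.$$

For a convex loss they are therefore weighted means, and they are equivariant under the addition of any fuzzy set. If, in addition, $D$ is Hilbertian, they are exactly the M-estimates.

**Lemma 2** *Let $\rho$ be convex and $x,x'\in\mathbb B$. Put $r=\|x\|$, $r'=\|x'\|$ and $\delta=\|x'-x\|$. Then*

$$\Psi(x')-\Psi(x)=\phi(r')\,\big[(x'-x)-\tau\operatorname{sg}x\big],\tag{1}$$

*where $\tau(r'-r)\ge0$ and $|\tau|=|r'-r|-|\psi(r')-\psi(r)|/\phi(r')\le\delta$. Consequently, $\Psi$ is $2\phi(0)$-Lipschitz and $x\mapsto x-\Psi(x)/\phi(0)$ is $1$-Lipschitz. Moreover, if $\ell$ norms $x'-x$, then*

$$\ell(\Psi(x')-\Psi(x))\ge\phi(r')\,\delta\,(1-|\ell(\operatorname{sg}x)|)\ge0,\tag{2}$$

$$\ell(\Psi(x')-\Psi(x))\ge\phi(r')(\delta-|r'-r|)+|\psi(r')-\psi(r)|.\tag{3}$$

**Definition 2** $X$ is **flat** about $g$ if some $\ell\in\mathbb B^*$ with $\|\ell\|\le1$ satisfies $|\ell(X-g)|=\|X-g\|$ a.s. It is **regular** at $g$ if at least one of the following holds:

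- $X$ is not flat about $g$;
- $P(\|X-g\|\in I)>0$ for some interval $I$, open in $[0,\infty)$, on which $\psi(r)-\mu r$ is nondecreasing for some $\mu>0$.

In a Hilbert space, flatness means that $X$ lies on a line through $g$. For Huber's loss, $P(\|X-g\|<a)>0$ implies regularity. For $\sqrt{1+r^2}-1$, regularity always holds.

**Theorem 1** *Let $\rho$ be convex and $E\psi(\|X\|)<\infty$. Then $X$ has a W-location value $g$. It is unique if $\psi$ is strictly increasing or $X$ is regular at $g$. For Huber's loss, every sample of odd size has a unique W-estimate.*

### 3.1 Algorithmic computation

The algorithm of Sinova et al. (2021, Section 3.2) starts at a weighted mean $g_0$ of the sample and sets $g_{k+1}=W(g_k)$. For Hilbertian metrics, descent of the objective function excludes cycles for every loss satisfying (L). For $\mathbf d_2$ the dividing line is convexity.

**Theorem 2** *Let $\rho$ satisfy (L).*

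*(i) Suppose that $\rho$ is convex. For every $D$, every sample and every $g_0\in\mathcal F$, the sequence $(g_k)$ converges to a W-estimate, and its distance to each W-estimate is nonincreasing. Convergence is geometric if the sample is regular at the limit.*

*(ii) Suppose that $\rho$ is not convex, $p\ge2$ and $D=\mathbf d_2$. There are a sample of compact convex sets and a weighted mean $g_0$ of it such that $g_2=g_0\ne g_1$.*

For Hampel's loss, which is used in the application of Sinova et al. (2021), the cycle can be made attracting. A similar failure affects their algorithm for trimmed means if closeness is measured with $\mathbf d_2$. That algorithm repeats the *concentration step* (cf. Rousseeuw and Van Driessen, 1999), which replaces the current value by the mean of its $h=n-\lfloor n\beta\rfloor$ nearest observations.

**Proposition 2** *Let $p\ge2$ and $D=\mathbf d_2$.*

*(i) For Hampel's loss with any $0<a<b<c$, there are $32$ compact convex sets for which $W$ has a cycle of length two that attracts a nonempty open subset of $\mathcal F$.*

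*(ii) For every $\beta\in(0,1/2]$, these sets can be completed to a sample of size $\lceil16/\beta\rceil$ on which the concentration steps, started at any of the $32$ sets, enter a cycle of length two.*

*Remark 1* In the cycles constructed for $W$, the objective $\sum_i\rho(D(x_i,g))$ takes the same value at both points. A stopping rule based on its relative change therefore reports convergence at a point that is not a fixed point.

### 3.2 Consistency and robustness properties

Let $\hat g_n$ be a measurable choice of W-estimate from $n$ independent copies of $X$. By Theorem 2, one such choice is the limit of the iteration started at the sample mean. The next result needs neither local compactness nor a bounded referential.

**Theorem 3** *Let $\rho$ be convex and $E\psi(\|X\|)<\infty$. If the W-location value $g$ is unique, then $D(\hat g_n,g)\to0$ a.s.*

**Theorem 4** *Let $\rho$ be convex, and let $\phi$ have one-sided derivatives on $(0,\infty)$. Suppose that $E\psi(\|X\|)<\infty$ and that $X$ is regular at its W-location value $g$. Then*

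$$H(v)=\lim_{t\downarrow0}t^{-1}E\big[\Psi(X-g)-\Psi(X-g-tv)\big]$$

*defines a bi-Lipschitz bijection of $\mathbb B$, and the following hold.*

*(i) The influence function at $x\in\mathcal F$ exists and equals $H^{-1}(\Psi(x-g))$. It is bounded if $\psi$ is bounded.*

*(ii) If $D$ is Hilbertian or $D=\mathbf d_2$, and $E\psi(\|X\|)^2<\infty$, then*

$$\sqrt n\,(\hat g_n-g)\longrightarrow H^{-1}(G)\quad\text{in distribution in }\mathbb B,$$

*where $G$ is centered Gaussian with the covariance of $\Psi(X-g)$.*

*Remark 2* If $\Psi$ is a.s. Gâteaux differentiable at $X-g$, then $H$ is linear and the limit is Gaussian. For $\rho(r)=\sqrt{1+r^2}-1$ and $D=\mathbf d_2$, all the hypotheses of Theorems 3 and 4 hold for every random fuzzy set.

The finite sample breakdown point (Donoho and Huber, 1983) is the least fraction $k/n$ such that the W-estimates of all samples obtained by replacing at most $k$ observations form an unbounded set.

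**Theorem 5** *Let $\rho$ be convex with $\psi_\infty=\sup\psi<\infty$. At every sample, the finite sample breakdown point is $\frac1n\lfloor\frac{n+1}2\rfloor$. Moreover, suppose that $n-k>n/2$ observations lie within distance $R$ of $z\in\mathcal F$, and let $t$ be the distance from $z$ to any W-estimate. Then*

$$(n-k)\,\phi(t+R)\,(t-R)\le k\,\psi_\infty.\tag{4}$$

*For Huber's loss this gives $t\le\max\{nR/(n-2k),\ R+ka/(n-k)\}$.*

## 4 W-medians for fuzzy set-valued data

Letting Huber's constant tend to zero removes the dependence on the measurement units.

**Definition 3** A **W-median** of $X$ is any $g\in\mathcal F$ with $\|E\operatorname{sg}(X-g)\|\le P(X=g)$.

For Hilbertian metrics this is the usual characterization of the spatial median. For any $D$, the definition is equivariant under the addition of fuzzy sets and under products by positive scalars.

**Theorem 6** *For every $D$ and every random fuzzy set $X$ the following hold.*

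*(i) A W-median exists, and every W-median lies in the closed convex hull of the support of $X$.*

*(ii) A W-median $g$ is unique if $X$ is not flat about $g$. Every sample of odd size has exactly one W-median.*

*(iii) If the W-median is unique, every sequence of sample W-medians converges to it a.s.*

*(iv) The finite sample breakdown point is $\frac1n\lfloor\frac{n+1}2\rfloor$. If $n-k>n/2$ observations lie within distance $R$ of $z$, every sample W-median lies within $nR/(n-2k)$ of $z$.*

*Remark 3* For geometric medians in Banach spaces, Minsker (2015, Lemma 2.1) obtains the constant $2(1-\varepsilon)/(1-2\varepsilon)$ at contamination level $\varepsilon$. The constant in (iv) is $1/(1-2\varepsilon)$. For $\mathbf d_2$, $p\ge2$, $k\ge1$ and $R>0$, the distance $(n-2)R/(n-2k)$ is attained, so (iv) is asymptotically sharp.

*Remark 4* Theorems 1, 2(i), 3, 4(i), 5 and 6 use only that $\mathcal F$ is a closed convex cone containing a line through the origin. They hold with $\mathcal F$ replaced by any nonzero separable Banach space, for instance for continuous functional data with the supremum norm.

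## 5 Illustrative example

Let $K\subset\mathbb R^2$ be the disc of radius $L$ centered at the origin, and let $K'$ be the convex hull of $K$ and the point $(L+M,0)$. Consider $n-1\ge2$ copies of $K$ and one copy of $K'$. We use Huber's loss with $a\le M(n-1)/n$.

The difference $s_{K'}-s_K=((L+M)u_1-L)_+$ has maximum $M$, and it vanishes outside an arc that shrinks as $L\to\infty$. Thus $\mathbf d_2(K,K')=M$, whereas $D_\theta(K,K')\le a$ for large $L$. With $D_\theta$, the outlier then receives full weight and the M-estimate is the Aumann-type mean. Its Hausdorff distance from $K$ is $M/n$, which can be arbitrarily large.

With $\mathbf d_2$, the W-estimate lies on the segment from $K$ to $K'$, and its distance $t$ from $K$ solves $(n-1)t=a$. It is therefore $a/(n-1)$ for all such $L$ and $M$, which attains the bound of Theorem 5. The W-median is $K$ itself. So a Hausdorff bound depending only on $R$, $a$, $n$ and $k$ is available with the weights of $\mathbf d_2$, but not with those of $D_\theta$.

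## 6 Concluding Remarks

Without an inner product, minimizing a loss and iterating a weighted mean are different procedures. For convex losses the second one retains the main properties of Hilbert-valued M-estimation. For nonconvex losses its convergence under $\mathbf d_2$ cannot be guaranteed when $p\ge2$.

Some questions are left open. We have not determined which nonconvex losses admit cycles when $p=1$, and no limit law has been proved for the W-median. Tuning constants have been kept fixed, so it would also be of interest to study their estimation from the data.

## SUPPLEMENTARY MATERIAL: Proofs

Write $\mathbf 1=(1,\dots,1)$ and let $e_j$ be the coordinate vectors. We use the following fact twice.

**(Z)** If $Y$ is Bochner integrable, then $\{E[\xi Y]:|\xi|\le1\}$ is relatively compact.

This is clear for simple $Y$, and follows in general by approximation in $L^1$.

**Proof of Lemma 1.** Choose smooth functions $f_1,\dots,f_d:\mathbb S^{p-1}\to[0,1]$ with disjoint supports and maximum $1$, and extend them positively homogeneously. For large $L$, the function $L|\mathbf u|+\sum_jz_jf_j(\mathbf u)$ has a positive semidefinite Hessian off the origin for all $z\in[-M,M]^d$. It is thus the support function of a compact convex set $K(z)$. The map $K$ is affine, and $d_H(K(z),K(z'))=\|z-z'\|_\infty$. ∎

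In the counterexamples we work in such a cube and omit $K$.

**Proof of Proposition 1.** Take $x_j=2e_j-\mathbf 1\in\mathbb R^3$. The objective equals $3\rho(1)$ at the origin. The coordinates of a weighted mean $z$ add up to $-1$, so $\sum_j\|x_j-z\|_\infty\ge\sum_j(1-z_j)=4$. By convexity, the objective at $z$ is at least $3\rho(4/3)>3\rho(1)$. ∎

**Proof of Lemma 2.** Identity (1) holds with

$$\phi(r')\,\tau=(\phi(r)-\phi(r'))\,r=\phi(r')(r'-r)-(\psi(r')-\psi(r)).$$

Since $\phi$ is nonincreasing, the first expression gives $\tau(r'-r)\ge0$. Since $\psi$ is nondecreasing, the second then gives the formula for $|\tau|$. The remaining claims follow from (1), $|\tau|\le\delta$ and $\phi(r')\le\phi(0)$. ∎

**Lemma 3** *Let $\rho$ be convex. Suppose that $X_m\to X$ a.s. and $E\psi(\|X_m\|)\to E\psi(\|X\|)<\infty$. If $g_m\in\mathcal F$ and $E\Psi(X_m-g_m)=\eta_mg_m$ with $0\le\eta_m\to0$, then a subsequence of $(g_m)$ converges to a W-location value of $X$.*

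*Proof.* By the Riesz–Scheffé lemma, $\Psi(X_m)\to\Psi(X)$ in $L^1$.

Suppose that $\|g_m\|\to\infty$ along a subsequence, and let $\ell_m$ norm $g_m$. By (2),

$$\ell_m(\Psi(g_m-X_m))\ge\ell_m(\Psi(-X_m))\ge-\psi(\|X_m\|).$$

The left side tends a.s. to $\sup\psi\in(0,\infty]$, while its expectation is $-\eta_m\|g_m\|\le0$. This contradicts Fatou's lemma. Hence $\|g_m\|\le M$ for some $M>0$.

Put $\xi_m=\phi(\|X_m-g_m\|)/\phi(\|X_m\|)$. If $\|X_m\|\ge2M$, then $\xi_m\le2$, because monotonicity of $\psi$ gives $\phi(r/2)\le2\phi(r)$. Otherwise $\xi_m\le\phi(0)/\phi(2M)$. The equation for $g_m$ now reads

$$\big(E\phi(\|X_m-g_m\|)+\eta_m\big)\,g_m=E[\xi_m\Psi(X_m)]=E[\xi_m\Psi(X)]+o(1).$$

The scalar factor is bounded, and its lower limit is at least $E\phi(\|X\|+M)>0$. By (Z), a subsequence converges to some $g\in\mathcal F$. Finally, $\Psi(X_m-g_m)-\Psi(X_m)$ is bounded by $2\phi(0)M$ and converges a.s. along this subsequence. Passing to the limit gives $E\Psi(X-g)=0$. ∎

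**Proof of Theorem 1.** The point $g+\Psi(X-g)/\phi(0)$ is a convex combination of $g$ and $X$. By Lemma 2, it is a $1$-Lipschitz function of $g$. For $0<\varepsilon<1$, the map

$$g\mapsto(1-\varepsilon)\,E[g+\Psi(X-g)/\phi(0)]$$

is therefore a contraction of $\mathcal F$. Its fixed point solves $E\Psi(X-g)=\frac{\varepsilon\phi(0)}{1-\varepsilon}\,g$. Letting $\varepsilon\to0$ in Lemma 3 proves existence.

Let $g\ne g'$ be two solutions, and let $\ell$ norm $g-g'$. The variable $\ell(\Psi(X-g')-\Psi(X-g))$ is nonnegative by (2) and has mean zero, so it vanishes a.s. By (2), $|\ell(\operatorname{sg}(X-g))|=1$ a.s., and $X$ is flat about $g$. By (3), a.s. the numbers $\|X-g\|$ and $\|X-g'\|$ are distinct and $\psi$ is constant between them. This excludes both strict monotonicity of $\psi$ and regularity at $g$.

For Huber's loss the constant value must be $a$. For a sample, the numbers $\ell(\Psi(x_i-g))$ then equal $\pm a$ and add up to zero, so $n$ is even. ∎

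**Proof of Theorem 2(i).** Fix a W-estimate and translate it to the origin of $\mathbb B$, so that $\sum_i\Psi(x_i)=0$. Put $r_i=\|x_i\|$. Applying (1) with $x=x_i$ and $x'=x_i-g$, and summing over $i$, gives

$$W(g)=-\sum_iw_i(g)\,\tau_i\operatorname{sg}x_i,\qquad|\tau_i|\le\|g\|.\tag{5}$$

Hence $\|W(g)\|\le\|g\|$, which is the asserted monotonicity.

We claim that $\|g\|=\|W(g)\|=\|W(W(g))\|=\delta>0$ forces $g'=W(g)$ to be a fixed point. Let $\ell$ norm $g'$. Since all weights are positive, (5) yields $-\tau_i\,\ell(\operatorname{sg}x_i)=\delta$ for every $i$. By Lemma 2,

$$\epsilon_i:=\ell(\operatorname{sg}x_i)\in\{-1,1\},\qquad\|x_i-g\|=r_i-\epsilon_i\delta.$$

In particular $r_i>0$, and applying $\ell$ to $\sum_i\Psi(x_i)=0$ gives $\sum_i\psi(r_i)\epsilon_i=0$. The same argument for $g'$ provides signs $\epsilon_i'$ with $\|x_i-g'\|=r_i-\epsilon_i'\delta$ and $\sum_i\psi(r_i)\epsilon_i'=0$.

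If $\epsilon_i=-1$, then $\|x_i-g'\|\ge\ell(g'-x_i)=r_i+\delta$, so $\epsilon_i'=-1$. Thus $\epsilon_i'\le\epsilon_i$ for all $i$. As $\psi(r_i)>0$, the two vanishing sums force $\epsilon_i'=\epsilon_i$. Therefore $g$ and $g'$ produce the same weights, and $W(g')=W(g)=g'$, as claimed.

For $k\ge1$ the iterates lie in the convex hull of the sample, which is compact, and $\|g_k\|$ decreases to some $\delta$. If $\delta=0$ we are done. Otherwise, by continuity of $W$, any cluster point $g$ satisfies the hypothesis of the claim. So $W(g)$ is both a cluster point and a fixed point. The distance from $g_k$ to it is nonincreasing, whence $g_k\to W(g)$.

For the rate, translate the limit to the origin. If the sample is not flat, (5) gives $\|W(g)\|\le q\|g\|$ on the convex hull. Here $q$ is the maximum of $\sum_iw_i(g)|\ell(\operatorname{sg}x_i)|$ over that hull and the dual unit ball, and $q<1$ by compactness. If instead some $r_j$ lies in the interval $I$ of Definition 2, then $|\tau_j|\le(1-\mu/\phi(0))\|g\|$ for small $\|g\|$. Since $w_j$ is bounded below on the hull, (5) again gives a factor less than one. ∎

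**Proof of Theorem 2(ii).** Let $R>0$ and $0<\sigma<1$. Consider the $2d$ observations $\pm Rv_j$ in $\mathbb R^d$, where

$$v_j=e_j-\sigma\sum_{l\ne j}e_l,\qquad\frac1d\sum_jv_j=-\lambda\mathbf 1,\qquad\lambda=\frac{\sigma(d-1)-1}{d}.$$

If $0<t\le R(1-\sigma)/2$, the distance from $t\mathbf 1$ to $\pm Rv_j$ is $R\mp t$. Write $A=\phi(R-t)$ and $B=\phi(R+t)$. Provided that $A>0$,

$$W(\pm t\mathbf 1)=\mp\lambda\kappa\,t\mathbf 1,\qquad\kappa=\frac{R(A-B)}{t(A+B)}=1+\frac{\psi(R-t)-\psi(R+t)}{t(A+B)}.$$

It remains to arrange that $\lambda\kappa=1$. As $\rho$ is not convex, there are $0<r_0<r_1$ and $\eta>0$ with $\psi(r_0)-\psi(r_1)=\eta(r_1-r_0)$. Put $\lambda_0=(1+\eta/\phi(0))^{-1}<1$, and fix $d\ge2$ such that $\sigma_0=(d\lambda_0+1)/(d-1)<1$.

By repeated bisection, there is an interval $[R-t,R+t]\subset[r_0,r_1]$ with $t\le r_0(1-\sigma_0)/2$ and $\psi(R-t)-\psi(R+t)\ge2\eta t$. Then $A>0$ and $\kappa\ge1/\lambda_0$. The choice $\sigma=(d/\kappa+1)/(d-1)\le\sigma_0$ meets all the requirements. Finally, $g_0=t\mathbf 1=W(-t\mathbf 1)$ is a weighted mean. ∎

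**Proof of Proposition 2.** Use the same observations with $d=16$, $\sigma=1/3$ and $R=c$, so that $\sum_jv_j=-4\cdot\mathbf 1$.

(i) If $z\in(c/6,c/3)^{16}$, its distance to $cv_j$ is $c-z_j$, and its distance to $-cv_j$ exceeds $c$. Thus the observations $-cv_j$ have weight zero, and

$$W(z)_j=c\big(\tfrac43w_j-\tfrac13\big),\qquad w_j=\frac{\phi(c-z_j)}{\sum_l\phi(c-z_l)}.$$

In particular, $W(\frac c4\mathbf 1)=-\frac c4\mathbf 1$. On $(0,c)$, the one-sided derivatives of $\log\phi$ are bounded in modulus by $1/r+1/(c-r)$, which equals $16/(3c)$ at $r=3c/4$. So, as $\varepsilon=\|z-\frac c4\mathbf 1\|_\infty\to0$,

$$\big\|W(z)+\tfrac c4\mathbf 1\big\|_\infty\le\frac{4c}3\cdot\frac1{16}\cdot\frac{32}{3c}\,\varepsilon\,(1+o(1))=\frac89\,\varepsilon\,(1+o(1)).$$

By symmetry, the cycle $\{\pm\frac c4\mathbf 1\}$ attracts a neighbourhood within the cube. Near the cycle, $W$ is continuous on $\mathcal F$ and takes values in the cube. Hence the cycle attracts a neighbourhood in $\mathcal F$.

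(ii) Add copies of the origin until $n=\lceil16/\beta\rceil$, so that $h=n-16\ge16$. From any $z\in(0,2c/3)^{16}$, the points $cv_j$ and the origin are at distance less than $c$, while the points $-cv_j$ are at distance greater than $c$. The step therefore leads to $-4c\mathbf 1/h$, and by symmetry the values $\pm4c\mathbf 1/h$ alternate from then on.

The $h$ observations nearest to $cv_i$ are $cv_i$ itself, the points $-cv_j$ with $j\ne i$, and the copies of the origin. Their mean $c(2v_i+4\cdot\mathbf 1)/h$ belongs to $(0,2c/3)^{16}$. Starting at $-cv_i$ is symmetric. ∎

**Proof of Theorem 3.** Let $P$ denote the law of $X$ and $P_n$ the empirical laws. Almost surely, $P_n\to P$ weakly and $\int\psi(\|x\|)\,dP_n\to E\psi(\|X\|)$. Fix such an outcome, realize these laws by Skorokhod's representation theorem, and apply Lemma 3 with $\eta_m=0$. Every subsequence of $(\hat g_n)$ has a further subsequence converging to $g$. ∎

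**Proof of Theorem 4.** By Theorem 1, $g$ is unique. Translate it to the origin. For a probability $Q$ on $\mathbb B$ put

$$A_Q(v)=\int[\Psi(x)-\Psi(x-v)]\,dQ(x).$$

The equation for a W-location value $v$ of $Q$ is $A_Q(v)=\int\Psi\,dQ$.

*Step 1.* We show that there are $\gamma>0$, a ball $V$ about $0$ and a weak neighbourhood $\mathcal N$ of $P$ such that

$$\ell(A_Q(v)-A_Q(v'))\ge\gamma\|v-v'\|\tag{6}$$

whenever $Q\in\mathcal N$, $v,v'\in V$ and $\ell$ norms $v-v'$.

Otherwise, by Skorokhod's theorem, there are $X_m\to X$ a.s., distinct points $v_m,v_m'\to0$, and $\ell_m$ norming $v_m-v_m'$, such that the nonnegative variables

$$J_m=\ell_m\big(\Psi(X_m-v_m')-\Psi(X_m-v_m)\big)/\|v_m-v_m'\|$$

satisfy $EJ_m\to0$. By separability we may assume that $\ell_m\to\ell$ in the weak* topology. By (2), $\liminf J_m\ge\phi(\|X\|)(1-|\ell(\operatorname{sg}X)|)$ on $\{X\ne0\}$. By (3), $\liminf J_m\ge\min(\phi(\|X\|),\mu)$ on $\{\|X\|\in I\}$, for any $I$ and $\mu$ as in Definition 2. Regularity makes one of these bounds positive with positive probability, contradicting Fatou's lemma.

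*Step 2.* The norm has one-sided directional derivatives, and $\phi$ has one-sided derivatives and is locally Lipschitz on $(0,\infty)$. Hence

$$\Delta(x,v)=\lim_{t\downarrow0}t^{-1}[\Psi(x)-\Psi(x-tv)]$$

exists for $x\ne0$, and $\Delta(0,v)=\phi(0)v$. The quotients are bounded by $2\phi(0)\|v\|$, so $H(v)=E\Delta(X,v)$ exists. The map $H$ is Lipschitz and satisfies (6) on all of $\mathbb B$. By Lemma 2, $v\mapsto\phi(0)v-H(v)$ is $\phi(0)$-Lipschitz.

Given $y\in\mathbb B$ and $\eta>0$, the contraction principle therefore solves $H(v)+\eta v=y$, and (6) gives $\|v\|\le\|y\|/\gamma$. Letting $\eta\to0$ shows that $H$ has dense range. By (6), $H$ is injective with closed range and a $1/\gamma$-Lipschitz inverse. So it is a bi-Lipschitz bijection.

*Step 3.* Let $g_t$ be any W-location value of $Q_t=(1-t)P+t\delta_x$. As in the proof of Theorem 3, $g_t\to0$ as $t\downarrow0$. With $w=H^{-1}(\Psi(x))$,

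$$A_{Q_t}(tw)=tH(w)+o(t)=t\Psi(x)+o(t)=A_{Q_t}(g_t)+o(t).$$

By (6), $g_t=tw+o(t)$. Since $\|w\|\le\psi(\|x\|)/\gamma$, this proves (i).

*Step 4.* Assume for now that $G_n=n^{-1/2}\sum_i\Psi(X_i)$ converges in distribution to $G$. Put $H_n(v)=\sqrt n\,A_{P_n}(v/\sqrt n)$. Dominated convergence and the law of large numbers for $\Delta(X_i,v)$ give $E\|H_n(v)-H(v)\|\to0$ for each $v$. All these maps are $2\phi(0)$-Lipschitz, so the convergence is uniform on compact sets, in probability.

The sequence $w_n=H^{-1}(G_n)$ converges in distribution to $H^{-1}(G)$ and is tight. Moreover, $H_n(\sqrt n\,\hat g_n)=G_n=H(w_n)$. By Theorem 3 and (6), with probability tending to one,

$$\gamma\,\|\sqrt n\,\hat g_n-w_n\|\le\|H(w_n)-H_n(w_n)\|.$$

The right side tends to zero in probability, which gives the limit in (ii).

*Step 5.* It remains to prove the central limit theorem for $Y=\Psi(X-g)$, where the translation is now undone. It holds for centered square integrable elements of any separable Banach space of type 2 (Hoffmann-Jørgensen and Pisier, 1976), which covers the Hilbertian case. For $\mathbf d_2$ we exploit the Lipschitz continuity of support functions, as Weil (1982) did for random sets.

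Let $O$ be the open unit ball of $\mathbb R^p$. The space $\mathbb T=L^2((0,1];W^{1,p+1}(O))$ is separable and of type 2. By Morrey's inequality it injects continuously into $L^2((0,1];C(\overline O))$, which contains $\mathbb B$ isometrically through homogeneous extension. A support function has Lipschitz constant equal to its maximum modulus on the sphere. Hence $\|s_{\tilde U}\|_{\mathbb T}\le C\|s_{\tilde U}\|$ for $\tilde U\in\mathcal F$, with $C$ depending only on $p$. Measurability causes no difficulty, because a continuous injection between Polish spaces is a Borel isomorphism onto its image. Writing $r=\|X-g\|$, we get

$$\|Y\|_{\mathbb T}\le C\phi(r)(\|X\|+\|g\|)\le C\big(\psi(r)+2\phi(0)\|g\|\big)\le C\big(\psi(\|X\|)+3\phi(0)\|g\|\big).$$

So $Y$ is square integrable in $\mathbb T$, and it is centered there by injectivity. The central limit theorem holds in $\mathbb T$, and by continuous mapping in $\mathbb B$. ∎

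**Proof of Theorem 5.** Inequality (4) is trivial if $t\le R$. Otherwise, let $g$ be the estimate and let $\ell$ norm $g-z$. The $n-k$ observations near $z$ satisfy $\ell(g-x_i)\ge t-R$ and $\|g-x_i\|\le t+R$. Each remaining observation satisfies $\ell(\Psi(g-x_i))\ge-\psi_\infty$. Applying $\ell$ to $\sum_i\Psi(g-x_i)=0$ gives (4). Substituting $\phi(r)=\min(1,a/r)$ gives the bound for Huber's loss.

As $t\to\infty$, the left side of (4) tends to $(n-k)\psi_\infty>k\psi_\infty$. So fewer than $n/2$ replacements cannot cause breakdown.

For $k=\lfloor(n+1)/2\rfloor$ we use the standard translation argument (Lopuhaä and Rousseeuw, 1991). Add $\mathbf v\in\mathbb R^p$ to the first $k$ observations, or add $-\mathbf v$ to the other $n-k\le k$. The W-estimates of these two samples are translates of each other by $\mathbf v$, which is arbitrary. ∎

**Proof of Theorem 6.** A point $g$ is a W-median exactly when there is a random vector $Z$ with $\|Z\|\le1$, $EZ=0$ and $Z=\operatorname{sg}(X-g)$ on $\{X\ne g\}$. One may take $Z$ constant on $\{X=g\}$. We first prove an analogue of Lemma 3.

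*Claim.* Let $X_m\to X$ a.s., $0\le a_m\to0$ and $g_m\in\mathcal F$. Suppose that $\|Z_m\|\le1$, $EZ_m=0$, and $Z_m=\operatorname{sg}(X_m-g_m)$ whenever $\|X_m-g_m\|>a_m$. Then a subsequence of $(g_m)$ converges to a W-median of $X$.

If $\|g_m\|\to\infty$ along a subsequence and $\ell_m$ norms $g_m$, then $\ell_m(Z_m)\to-1$ a.s., contradicting $EZ_m=0$. Hence $\|g_m\|\le M$ for some $M>0$.

Suppose that no subsequence converges. We may then assume that $\|g_m-g_{m'}\|\ge2\eta>0$ for $m\ne m'$. For each outcome, $\|X-g_m\|<\eta$ for at most one $m$. Put $\xi_m=1/\|X-g_m\|$ when $\|X-g_m\|\ge\eta$, and $\xi_m=0$ otherwise. Then $Z_m-\xi_m(X-g_m)$ is bounded and tends to zero a.s., so

$$(E\xi_m)\,g_m=E[\xi_mX]+o(1).$$

Here $E\xi_m\le1/\eta$, and $\liminf E\xi_m\ge E[1/(\|X\|+M)]>0$ by Fatou's lemma. Also, $\xi_m(1+\|X\|)$ is uniformly bounded. Applying (Z) to $X/(1+\|X\|)$ produces a convergent subsequence of $(g_m)$, a contradiction.

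So $g_m\to g$ along a subsequence. Then $Z_m\to\operatorname{sg}(X-g)$ on $\{X\ne g\}$, and $\|E[Z_m;X\ne g]\|=\|E[Z_m;X=g]\|\le P(X=g)$. The claim follows.

(i) Let $g_m$ be a W-location value for Huber's loss with constant $a_m=1/m$. Apply the claim with $X_m=X$ and $Z_m=\Psi(X-g_m)/a_m$. If a W-median $g$ were outside the closed convex hull of the support, some $\ell$ would satisfy $\ell(X-g)>0$ a.s. Then $E\ell(Z)>0$, which is impossible.

(ii) Let $g\ne g'$ be W-medians with associated vectors $Z$ and $Z'$, and let $\ell$ norm $g-g'$. We check that $\ell(Z'-Z)\ge0$, with equality only if $|\ell(Z)|=1$. If $X\notin\{g,g'\}$, this is (2) for Huber's loss with a constant smaller than both distances. If $X=g$, then $\ell(Z')=1$. If $X=g'$, then $\ell(Z)=-1$.

Since $E(Z'-Z)=0$, we obtain $\ell(Z)=\pm1$ a.s. Thus $X$ is flat about $g$, and each sign has probability $1/2$. For an empirical distribution this forces $n$ to be even.

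(iii) Argue as for Theorem 3, using the claim with $a_m=0$.

(iv) The proof of Theorem 5 applies with $\phi(r)=1/r$, $\psi_\infty=1$, and the values of $-Z$ in place of $\Psi(g-x_i)$. Then (4) becomes $(n-k)(t-R)\le k(t+R)$, that is, $t\le nR/(n-2k)$.

For the sharpness stated in Remark 3, take $d=n-k$ and the observations $x_j=R(\mathbf 1-2e_j)$, which lie at distance $R$ from the origin of $\mathbb R^d$. Add $k$ copies of a large positive multiple of $\mathbf 1$. The signs about $t\mathbf 1$ add up to zero when $dt-(d-2)R=k(t+R)$, that is, when $t=(n-2)R/(n-2k)$. ∎
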